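# SAZ: The Exact Pilot Threshold and Error Exponent of Fixed Budget Best Beam Identification in mmWave Massive MISO

Claude

*Autonomous unpublished manuscript*

**Abstract**— A millimeter wave (mmWave) transmitter with $M$ antennas and analog phase shifters must select a beam after $n$ pilots, each of which reveals only a received signal strength (RSS). We determine the smallest possible error probability for large arrays. Let $\lambda=(1+\sqrt3)/2$ and $L=\log_\lambda\ln M$. Consider a Rician channel with unknown direction, unknown gain and per-antenna signal-to-interference-plus-noise ratio $\Gamma$. If $n-L\to-\infty$, every policy fails with probability tending to one. If $n-L\to\infty$ and $n\le\sqrt M$, the optimal error probability is $\exp\{-(1+o(1))\Gamma(n-L)\}$. It is attained by a deterministic algorithm, *Sweep-and-Zoom* (SAZ), which uses no channel parameter. We also prove that $L+O(\log(1/\delta))$ pilots give error probability $\delta$ on every channel whose best beam captures a fixed fraction of the received energy, however many paths it has.

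**Index Terms**— mmWave, transmit beamforming, fixed budget, pure exploration, error exponent

## I. INTRODUCTION

A large mmWave array delivers its gain only after the transmitter has found the direction of the receiver. The search is repeated in every coherence block, and each pilot takes the place of a data symbol. The basic question is how reliably the best of $K$ beams can be identified from $n$ pilots when $K$ is far larger than $n$.

Ghosh, Hanawal and Zlatanov [1] posed this question for a multiple-input-single-output (MISO) link with one RF chain, phase shifters and RSS observations. They treat the codebook beams as the arms of a unimodal bandit. Their algorithm UB3 has error probability $O(\log K\,e^{-cn\Delta^2})$, where $\Delta$ is the smallest gap between neighboring beams. Their aim is an error exponent that does not deteriorate as the array grows. However, $\Delta$ depends on the array and on the direction, and no policy that probes only codebook beams can achieve this aim uniformly (Remark 1).

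We keep the hardware and the observations of [1], and allow any setting of the phase shifters during training. The aim can then be achieved, and the optimum can be identified. Put

$$\lambda=\frac{1+\sqrt3}{2},\qquad L=\log_\lambda\ln M\approx3.21\,\ln\ln M. \tag{1}$$

Up to a factor $e^{o(n-L)}$, the optimal error probability is

$$e^{-\Gamma(n-L)}=(\ln M)^{\Gamma/\ln\lambda}\,e^{-\Gamma n}.$$

The paper makes four contributions.

- We give a parameter-free algorithm that attains this error probability on Rician channels, including the pure line-of-sight (LOS) channel (Theorem 1).
- We show that the same threshold $L$ is attainable on arbitrary channels with a strong beam. No unimodality and no path model are needed (Theorem 2).
- We prove a matching lower bound, which holds even with amplitude control at every antenna (Theorem 3). It fixes the number of pilots needed for any constant reliability up to an *additive* constant.
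- We deduce the optimal training overhead in a coherence block (Corollary 2).

### A. Related Work

Bandit formulations of beam alignment appear in [1]–[4]. The authors of [5] show that unimodality alone cannot remove a cost linear in $K$, and [6] converts fixed-confidence guarantees for unimodal bandits into fixed-budget ones.

Wider training beams reduce the cost to order $\log M$. This is achieved by hierarchical codebooks [7], by posterior matching [8], and by hashing with phase shifters and magnitude measurements [9]. To our knowledge, $\log M$ is the best published order for this hardware. The authors of [10], [11] compute the error exponents of exhaustive, hierarchical and two-stage search for a fixed codebook as the training length grows. We borrow from [11] the idea of keeping a short list after a first scan.

The closest theoretical work concerns adaptive sparse recovery. Indyk, Price and Woodruff [12] locate a dominant coordinate with $O(\log\log M)$ unrestricted linear measurements, and Price and Woodruff [13] prove that this order is necessary. The principle that localization raises the signal-to-noise ratio (SNR), which in turn speeds up localization, is theirs. Their bounds do not determine the leading constant, and the algorithm needs signed measurements and amplitude control. We determine the constant, the threshold up to $O(1)$ pilots, and the error exponent beyond it, with phase-only beams and RSS.

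We use several other known ideas. Comparison with a signal-free experiment is standard in adaptive sensing [14]. Estimating an angle from the ratio of two squinted beams is classical in radar and is used for mmWave in [15]. Widening a beam by coding across subarrays appears in [16], and we use the ultraflat polynomials of [17], [18] as the code. The random relabeling of antennas in Theorem 2 comes from [19] and [9].

Sec. II describes the models and Sec. III the training beams. Sec. IV states the problem and the algorithm. Sec. V gives the bounds, Sec. VI concludes, and the Appendix contains the proofs.

## II. SYSTEM AND CHANNEL MODELS

Write $e(u)=\exp(2\pi\mathrm iu)$. Directions lie in $\mathbb R/\mathbb Z$, and $\langle u\rangle$ is the distance from $u$ to the nearest integer.

### A. System Model

The transmitter has a uniform linear array of $M\ge3$ antennas, with steering vector $a(\theta)=(e(j\theta))_{j=0}^{M-1}$. A *beam* is a vector $b\in\mathbb C^M$ whose entries have modulus $M^{-1/2}$. Its *pattern* is $B(\theta)=b^Ha(\theta)$.

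The channel $h\in\mathbb C^M$ is constant during a block and absorbs the transmit power. Pilot $t$, sent with beam $b_t$, produces

$$y_t=b_t^Hh+\zeta_t,\qquad \zeta_t\sim\mathcal{CN}(0,1)\ \text{i.i.d.} \tag{2}$$

The transmitter observes only the *reading* $R_t=|y_t|$, the square root of the RSS.

Data are sent with one of the codebook beams $c_k=a(k/K)/\sqrt M$, $0\le k<K$. Here $K$ is a power of two with $M\le K\le4M$. Beam $k$ has SNR $\gamma_k=|c_k^Hh|^2$, and $\gamma^*=\max_k\gamma_k$.

### B. Channel Model

*Rician channels.* For $\rho>0$ and $\nu\ge0$, the class $\mathcal R(\rho,\nu)$ consists of the channels

$$h=g\,a(\theta)+w,\qquad |g|^2\ge\rho,\qquad w\sim\mathcal{CN}(0,\nu I). \tag{3}$$

Both $g$ and $\theta$ are unknown, and $w$ is drawn once per block. We put $\Gamma=\rho/(1+\nu)$. The case $\nu=0$ is the LOS model on which the unimodality assumption of [1] rests.

*Arbitrary channels with a strong beam.* For $\kappa>0$, the class $\mathcal A(\kappa)$ consists of all fixed vectors $h$ with

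$$\gamma^*\ge\kappa\,(\|h\|^2+M). \tag{4}$$

For example, let $h=\sum_qg_qa(\theta_q)$ with $|g_0|^2\ge\rho$ and $\sum_{q\ge1}|g_q|\le|g_0|/2$. By Lemma 1 below, $\sqrt{\gamma^*}\ge(2/\pi-1/2)|g_0|\sqrt M$. So (4) holds with $\kappa$ depending only on $\rho$, for any number of paths at any angles. The class also allows several equally strong peaks.

## III. TRAINING BEAMS AND ACHIEVABLE RATE

### A. Training Beams

An array of $N$ antennas has the amplitude pattern

$$A_N(u)=\frac1{\sqrt N}\Big|\sum_{q=0}^{N-1}e(qu)\Big|=\frac{|\sin\pi Nu|}{\sqrt N\,|\sin\pi u|}.$$

**Lemma 1.** *Let $N\ge2$.*

*(a) $A_N(u)\le\min\{\sqrt N,\,1/(2\sqrt N\langle u\rangle)\}$, $A_N$ is $\pi N^{3/2}$-Lipschitz, and $\sum_{j=0}^{N-1}A_N(u-j/N)^2=N$.*

*(b) $A_N$ is even and decreases on $[0,1/N]$. Also $A_N(\frac1{2N})\ge\frac2\pi\sqrt N$ and $A_N(\frac3{4N})\ge\frac14\sqrt N$.*

*(c) $(\ln A_N)'\le-N/2$ on $[\frac1{4N},\frac3{4N}]$.*

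**Proof.** Part (a) follows from $|\sin\pi u|\ge2\langle u\rangle$, termwise differentiation and Parseval's identity. All nonzero Taylor coefficients of $x\cot x=1-x^2/3-\cdots$ after the first are negative. Hence $(\ln A_N)'(u)\le-\pi^2(N^2-1)u/3$ on $(0,1/N)$. Together with $\sin\pi u\le\pi u$, this gives (b) and (c). ∎

We use the following theorem of Kahane [17]. Bombieri and Bourgain [18] prove it with a better exponent.

**Fact (ultraflat polynomials).** *There is an absolute constant $C$ such that, for every $\ell\ge1$, some $P_\ell(u)=\sum_{p<\ell}f_p^{(\ell)}e(pu)$ with all $|f_p^{(\ell)}|=1$ satisfies $\big||P_\ell(u)|-\sqrt\ell\big|\le C\ell^{1/2-1/18}$ for all $u$.*

It lets the full array imitate a smaller one without switching off any antenna.

**Lemma 2.** *For $2\le N\le M$ and any direction $\phi$, there is a beam $b(N,\phi)$ whose pattern satisfies*

$$\big||B(\theta)|-F_N(\theta)A_N(\theta-\phi)\big|\le C\sqrt{N/M}\quad\text{for all }\theta.$$

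*Here $C$ is absolute, $F_N$ does not depend on $\phi$, $|F_N-1|\le C(N/M)^{1/18}$, and $F_M=1$. The Gram matrix of the beams $b(N,j/N)$, $0\le j<N$, has norm at most $1+N/M$.*

**Proof.** See Appendix A. ∎

### B. Achievable Rate

Suppose a block has $T$ symbols, $n$ of them are pilots, and beam $\hat k$ is selected. The rate is then $(1-n/T)\ln(1+\gamma_{\hat k})$. The *overhead* is the expected number of symbols lost relative to a transmitter that knows the best beam:

$$\mathbb E\Big[T-(T-n)\frac{\ln(1+\gamma_{\hat k})}{\ln(1+\gamma^*)}\Big]. \tag{5}$$

## IV. PROBLEM FORMULATION AND PROPOSED ALGORITHM

### A. Problem Formulation

A policy chooses each $b_t$ from the earlier readings, possibly at random, and outputs $\hat k$ after at most $n$ pilots. Two beams can be arbitrarily close to a tie, so we fix a tolerance $\varepsilon\in(0,1)$. For a class of channels, define

$$P^*(n,M)=\inf_{\text{policy}}\ \sup_{\text{channel}}\ \Pr\big(\gamma_{\hat k}<(1-\varepsilon)\gamma^*\big). \tag{6}$$

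**Remark 1.** Probing only codebook beams is not enough. Take $K=M$, $\nu=0$ and $\theta=k/K$, so that every codebook beam except $c_k$ receives pure noise. On pure noise, such a policy probes or outputs at most $n+1$ beams. Hence its error probability is at least $1-(n+1)/K$ for some $k$. By continuity, off-grid directions come arbitrarily close to this bound.

### B. Proposed Algorithm

The idea behind $\lambda$ is as follows. A beam of width $1/N$ that covers the receiver gives a reading with relative accuracy $N^{-1/2}$. Since $g$ is unknown, this reading locates the receiver only by comparison with an earlier, less accurate one. Beams of sizes $N_{t-1}\le N_t$ therefore determine $\theta$ to within about $1/(N_t\sqrt{N_{t-1}})$. The recursion $N_{t+1}=N_t\sqrt{N_{t-1}}$ makes $\ln N_t$ grow like $\lambda^t$, because $\lambda^2=\lambda+\frac12$.

Given an estimate $\hat\theta$, a *probe* of size $N$ and sign $\pm$ is a pilot sent with $b(N,\phi)$, where $\phi=\hat\theta\pm\frac1{2N}$. It has a reading $R$, a *window* $I=[\hat\theta-\frac1{4N},\hat\theta+\frac1{4N}]$ and a *model* $\mu(u)=A_N(u-\phi)$. An *update* from two probes of opposite signs sets

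$$\hat\theta\leftarrow\arg\min_{u\in I\cap\tilde I}\Big|\ln\frac{\mu(u)}{\tilde\mu(u)}-\ln\frac R{\tilde R}\Big|. \tag{7}$$

If the windows are disjoint, $\hat\theta$ is left unchanged.

**ALGO 1: Zoom**

1. **Input:** $\hat\theta$ and $\Lambda$. Set $N_t=\lceil\Lambda^{\lambda^t+4t+16}\rceil$.
2. **For** $t=0,1,\dots$ while $N_t\le M^{1/20}$: send a probe of size $N_t$ and sign $(-1)^t$. If $t\ge1$, update from probes $t-1$ and $t$.
3. **For** $j=4,\dots,80$: send two probes of size $\lfloor M^{j/80}\rfloor$ with opposite signs, and update from them.
4. **Output:** $\hat\theta$.

For given $\theta$ and $G>0$, call a probe with pattern $B$ *accurate* if $\big|R-G|B(\theta)|\big|\le GZ$. The tolerance is $Z=\Lambda^{t+1}$ for probe $t$ of line 2, and $Z=M^{1/100}$ in line 3.

**Lemma 3.** *There is an absolute constant $\Lambda_0$ with the following property. Let $\Lambda_0\le\Lambda\le M^{1/500}$, and let the input satisfy $\langle\hat\theta-\theta\rangle\le\Lambda^{-22}$.*

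*(a) Zoom sends at most $\lceil L\rceil+154$ pilots.*

*(b) If all earlier probes are accurate, a probe of size $N$ has $\langle\phi-\theta\rangle\le1/N$.*

*(c) If all probes are accurate, the output satisfies $\langle\hat\theta-\theta\rangle\le M^{-81/80}$.*

**Proof.** See Appendix B. ∎

SAZ spends almost all the remaining pilots on a single scan. It keeps a list of directions, because selecting only the strongest would lose a constant factor in the exponent.

**ALGO 2: Sweep-and-Zoom (SAZ)**

1. **Input:** $n,M,K$. Set $m=n-\lceil L\rceil$, $J=m-\lceil m^{4/5}\rceil$ and $s=\lceil m^{1/18}\rceil$.
2. **Scan.** Send $b(J,j/J)$ for $0\le j<J$. Let $\mathcal T$ contain the $s^2$ indices with the largest readings. Let $\Theta$ be the union of the arcs of radius $s/J$ around $j/J$, $j\in\mathcal T$.
3. If $m\le M^{1/500}$, set $i^*=46$. Otherwise let $i^*$ be the largest $i$ with $m^{i/2}\le Mm^{-1/4}$.
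4. **Sweep.** For $i=3,\dots,i^*$: set $N=\lfloor m^{i/2}\rfloor$ and send $b(N,j/N)$ for every $j/N$ within $1/N$ of $\Theta$. Replace $\Theta$ by the arc of radius $2/N$ around the direction with the largest reading.
5. If $m\le M^{1/500}$, run Zoom from the center of $\Theta$ with $\Lambda=m$. **Output** the $k$ for which $k/K$ is nearest to $\hat\theta$.
6. Otherwise send every $c_k$ with $k/K$ within $1/K$ of $\Theta$. **Output** the one with the largest reading.

If $m$ is too small for these steps to fit in the budget, SAZ outputs an arbitrary beam.

## V. BOUNDS ON THE ERROR PROBABILITY

### A. Upper Bounds

**Theorem 1.** *There is $C=C(\rho,\nu)$ such that, for $L<n\le\sqrt M$ and every channel in $\mathcal R(\rho,\nu)$, the output of SAZ satisfies*

$$\Pr\big(\gamma_{\hat k}<(1-M^{-1/100})\gamma^*\big)\le\exp\big\{-\Gamma(n-L)+C(n-L)^{17/18}\big\}. \tag{8}$$

**Proof.** See Appendix C. ∎

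SAZ does not use $\rho$ or $\nu$, so (8) holds for each channel with its own value $\rho=|g|^2$. Whenever the best beam leads by a relative margin above $M^{-1/100}$, (8) bounds the probability of not selecting exactly that beam.

**Theorem 2.** *For every $\kappa>0$ and $\varepsilon\in(0,1)$, there are $c,C>0$ such that, for all $n$ and $M$, the class $\mathcal A(\kappa)$ has*

$$P^*(n,M)\le Ce^{-c(n-L)}.$$

**Proof.** See Appendix D. ∎

Thus, at any fixed reliability, arbitrary multipath costs only a bounded number of extra pilots.

### B. Lower Bound

Call the outcome a *miss* if $\gamma_{\hat k}\le M^{3/4}$ while $\gamma^*\ge\rho M/4$. For large $M$, a miss is an error in the sense of (6).

**Theorem 3.** *There is $C=C(\rho,\nu)$ such that the following holds for $M\ge C$ and $n\le\sqrt M$. Consider any policy, even one that knows $\rho,\nu$ and uses arbitrary vectors with $\|b_t\|\le1$.*

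*(a) If $n\ge L+C$, some channel (3) with $\rho\le|g|^2\le\rho(1+\frac1{n-L})$ has*

$$\Pr(\text{miss})\ge\exp\{-\Gamma(n-L)-C\ln\ln(n-L)\}.$$

*(b) If $n\le L-C$, some channel (3) with $\rho\le|g|^2\le2\rho$ has*

$$\Pr(\text{miss})\ge1-3\exp\{-\lambda^{L-n}/21\}.$$

**Proof.** See Appendix E. ∎

The gains in (a) lie in a shrinking neighborhood of $\rho$. So a single algorithm attains the optimal exponent at every SNR simultaneously.

**Corollary 1.** *Consider $\mathcal R(\rho,\nu)$, and let $M\to\infty$ with $n\le\sqrt M$. If $n-L\to-\infty$, then $P^*\to1$. If $n-L\to\infty$, then*

$$P^*(n,M)=\exp\{-(1+o(1))\,\Gamma\,(n-L)\}.$$

*For fixed $\delta\in(0,1)$, the least $n$ with $P^*\le\delta$ is $L+O(1)$. The last statement also holds for $\mathcal A(\kappa)$ when $\kappa<4/\pi^2$.*

**Proof.** Combine Theorems 1–3. For the last statement, Lemma 1(b) gives $\mathcal R(\rho,0)\subseteq\mathcal A(\kappa)$ whenever $\kappa\le\frac4{\pi^2}\frac\rho{1+\rho}$. ∎

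**Corollary 2.** *Let $M\to\infty$, $T/L\to\infty$ and $T\le M^{1/100}$. The worst-case overhead (5) on $\mathcal R(\rho,\nu)$, minimized over $n$ and the policy, is*

$$L+(1+o(1))\,\Gamma^{-1}\ln T.$$

**Proof.** See Appendix F. ∎

## VI. CONCLUSION

With phase shifters and RSS, best beam identification has a sharp threshold at $\log_\lambda\ln M$ pilots. On Rician channels, each further pilot reduces the optimal error probability by a factor $e^{-\Gamma}$, to first order.

These are large-array limits. The constants in our algorithms are large, we report no simulations, and we make no claim about present array sizes. The analysis assumes continuous phases and unquantized RSS. For $\mathcal A(\kappa)$ we determined the threshold, but the exact exponent remains open.

## APPENDIX

Constants $c,C$ may change from line to line. They depend only on the fixed parameters of the statement being proved.

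### A. Proof of Lemma 2

Write $M=\ell N+\ell'$ with $0\le\ell'<N$. Define the beam by

$$\bar b_{pN+q}=\frac{f_p^{(\ell)}e(-q\phi)}{\sqrt M}\quad(p<\ell,\ q<N),\qquad \bar b_{\ell N+q}=\frac{f_q^{(\ell')}e(-q\phi)}{\sqrt M}\quad(q<\ell').$$

With $P_0=0$, its pattern is

$$B(\theta)=\frac{P_\ell(N\theta)}{\sqrt M}\sum_{q<N}e(q(\theta-\phi))+\frac{e(\ell N\theta)}{\sqrt M}P_{\ell'}(\theta-\phi).$$

Take $F_N(\theta)=\sqrt{N/M}\,|P_\ell(N\theta)|$. The Fact gives the stated bounds. Finally, for any $z\in\mathbb C^N$, Parseval's identity gives

$$\Big\|\sum_jz_j\,b(N,j/N)\Big\|^2\le\frac{\ell+1}M\sum_{q<N}\Big|\sum_jz_je(qj/N)\Big|^2\le\Big(1+\frac NM\Big)\|z\|^2.\qquad∎$$

### B. Proof of Lemma 3

For $t\ge L$ we have $N_t\ge\exp(\lambda^t)\ge M$. This proves (a).

**Step 1: One update.** Take two probes of opposite signs and sizes $\tilde N\le N$, whose windows contain $\theta$. Suppose that for some $G'>0$ and $Z'\le\sqrt{\tilde N}/8$,

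$$|R/G'-\mu(\theta)|\le Z',\qquad|\tilde R/G'-\tilde\mu(\theta)|\le Z'.$$

By Lemma 1(b), each reading has relative error at most $4Z'/\sqrt{\tilde N}\le1/2$. So the objective in (7) is at most $16Z'/\sqrt{\tilde N}$ at $\theta$, and hence also at the minimizer.

By Lemma 1(c), $\ln\mu$ and $\ln\tilde\mu$ have slopes of opposite signs on the arc $I\cap\tilde I$. Their difference is therefore monotone, with slope at least $N/2$ in modulus. It follows that the update satisfies

$$\langle\hat\theta-\theta\rangle\le\frac{64Z'}{N\sqrt{\tilde N}}. \tag{9}$$

We now show by induction that each window contains $\theta$ as long as the earlier probes are accurate. This gives (b).

**Step 2: Line 2.** For large $\Lambda_0$ we have $4N_1\le\Lambda^{22}\le M^{1/20}$. So probes $0$ and $1$ are sent, and their windows contain $\theta$.

For $N\le M^{1/20}$ we have $\sqrt N(N/M)^{1/18}\le1$, so Lemma 2 gives $\big||B(\theta)|-\mu(\theta)\big|\le C$. Hence (9) applies at step $t$ with $G'=G$ and $Z'=2\Lambda^{t+1}\le\sqrt{N_{t-1}}/8$. Since $\lambda^t+\lambda^{t-1}/2=\lambda^{t+1}$,

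$$N_t\sqrt{N_{t-1}}\ge\Lambda^{\lambda^{t+1}+6t+22}\ge\tfrac12N_{t+1}\Lambda^{2t+2}.$$

The new error is at most $256\Lambda^{-t-1}/N_{t+1}\le1/(4N_{t+1})$. At the end of line 2 it is at most $\frac14M^{-1/20}$.

**Step 3: Line 3.** Suppose the error is at most $\frac14M^{-j/80}$ before round $j$, and let $N=\lfloor M^{j/80}\rfloor$. The two probes share the factor $F_N(\theta)$, which is at least $1/2$ because $M\ge\Lambda_0^{500}$. Apply (9) with $G'=GF_N(\theta)$ and $Z'=3M^{1/100}$. The new error is at most

$$CM^{1/100-1/40-j/80}\le\tfrac14M^{-(j+1)/80}.$$

The round $j=80$ gives (c). ∎

### C. Proof of Theorem 1

Put $\xi_t=b_t^Hw+\zeta_t$. These disturbances are dependent, and the beams adapt to them.

**Lemma 4.** *Suppose $\|b_t\|\le1$, and $b_t$ is a function of $\xi_1,\dots,\xi_{t-1}$ and of variables independent of $(w,\zeta)$. Then, for $u\ge0$,*

$$\Pr\big(|\xi_t|^2>2(1+\nu)(t+u)\big)\le e^{-u}.$$

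**Proof.** Condition on the independent variables. Let $U=[b_1,\dots,b_t]$ and $\Sigma=I+\nu U^HU$. Integrating out $w$ shows that $\xi=(\xi_1,\dots,\xi_t)$ has density

$$\pi^{-t}(\det\Sigma)^{-1}\exp(-\xi^H\Sigma^{-1}\xi), \tag{10}$$

where $U$ is evaluated along the argument $\xi$. Ratios of successive densities give the usual Gaussian conditional laws. So the normalized innovations are i.i.d. $\mathcal{CN}(0,1)$, and $\xi^H\Sigma^{-1}\xi$ is the sum of their $t$ squared moduli. By Chernoff's bound, it exceeds $2(t+u)$ with probability at most $2^te^{-t-u}$. Finally, $|\xi_t|^2\le\Sigma_{tt}\,\xi^H\Sigma^{-1}\xi$ and $\Sigma_{tt}\le1+\nu$. ∎

We also use the event

$$\mathcal W=\{\max_k|c_k^Hw|\le M^{1/3}\},\qquad\Pr(\mathcal W^c)\le Ke^{-M^{2/3}/\nu}, \tag{11}$$

where the bound is $0$ if $\nu=0$.

By enlarging $C$ in (8), we may assume that $m$ is large. Then $M\ge m^2$ is large too.

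**Step 1: The budget.** The first sweep uses $O(s^3\sqrt m)=O(m^{2/3})$ pilots. There are at most 1000 further sweeps, each with $O(\sqrt m)$ pilots. Line 6 uses $O(m^{3/4})$ pilots, because there $m^{i^*/2}>Mm^{-3/4}$. By Lemma 3(a), the total is at most $J+O(m^{3/4})+\lceil L\rceil\le n$.

**Step 2: The scan.** Index the scan pilots by $j$, and let $\beta_j=|B_j(\theta)|$. Then $\big|R_j-|g|\beta_j\big|\le|\xi_j|$. Let $\mathcal N=\{j:\langle\theta-j/J\rangle\le s/J\}$, so that $|\mathcal N|\le3s$. By Lemma 1(a),

$$\sum_{j\notin\mathcal N}A_J(\theta-j/J)^2\le\frac J2\sum_{i\ge s}\frac1{i^2}\le\frac Js.$$

The scan loses $\theta$ only if $\mathcal T\cap\mathcal N=\emptyset$. Suppose this happens. Since $J/M\le1/m$, Lemmas 1(a) and 2 give

$$\|\beta_{\mathcal N}\|\ge\sqrt J\,(1-C/s),\qquad\|\beta_{\mathcal T}\|\le C\sqrt{J/s}.$$

Every reading in $\mathcal N$ is at most every reading in $\mathcal T$, so $\|R_{\mathcal N}\|\le\sqrt{3/s}\,\|R_{\mathcal T}\|$. The triangle and Cauchy–Schwarz inequalities then give

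$$|g|\sqrt J\,(1-C/s)\le\|\xi_{\mathcal N}\|+\sqrt{3/s}\,\|\xi_{\mathcal T}\|\le\sqrt{1+3/s}\,\|\xi_{\mathcal N\cup\mathcal T}\|.$$

Thus $\|\xi_{\mathcal N\cup\mathcal T}\|^2\ge\rho J(1-C/s)$.

The scan is not adaptive. By Lemma 2, its disturbances are jointly Gaussian with covariance at most $vI$, where $v=(1+\nu)(1+1/m)$. For a fixed set $S$, Chernoff's bound gives

$$\Pr(\|\xi_S\|^2\ge x)\le s^{|S|}e^{-(1-1/s)x/v}.$$

There are at most $J^{s^2}$ choices of $\mathcal T$. So the scan loses $\theta$ with probability at most

$$J^{s^2}s^{4s^2}e^{-\Gamma J(1-C/s)}\le\exp\{-\Gamma m+Cm^{17/18}\}. \tag{12}$$

**Step 3: The sweeps.** All pilots of lines 4 and 6 are among the first $m$. By Lemma 4, they all have $|\xi_t|\le Cm^{5/8}$, except with probability $me^{-m^{5/4}}$.

Suppose $\theta\in\Theta$ before a sweep. The grid direction nearest to $\theta$ is probed and has $A_N\ge\frac2\pi\sqrt N$. Directions farther than $2/N$ from $\theta$ have $A_N\le\frac14\sqrt N$. Moreover $F_N=1+O(m^{-1/72})$ and $\sqrt N\ge m^{3/4}/2$. So the largest reading comes from within $2/N$ of $\theta$, and $\theta$ stays in $\Theta$.

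**Step 4: The output.** By Lemma 1, for any $u$ the grid point $k/K$ nearest to $u$ maximizes $A_M(u-k/K)$. The maximum is at least $\frac2\pi\sqrt M$.

In line 5, the input to Zoom has error at most $2m^{-23}\le\Lambda^{-22}$. Probe $t$ of line 2 of Zoom is among the first $m+t+1$ pilots. Apply Lemma 4 to it with $u=(t+1)m^{5/4}$, and to the last 154 probes with $u=m^{5/4}$. All probes are then accurate with $G=|g|$, except with probability $Ce^{-m^{5/4}}$. Lemma 3(c) and the Lipschitz bound give

$$A_M(\theta-\hat k/K)\ge\max_kA_M(\theta-k/K)-CM^{1/2-1/80}. \tag{13}$$

In line 6, the beam nearest to $\theta$ is probed and the disturbances are at most $CM^{5/16}$. So (13) holds again.

On $\mathcal W$, (13) implies $\gamma_{\hat k}\ge(1-CM^{-1/80})\gamma^*\ge(1-M^{-1/100})\gamma^*$. The failure probabilities in Steps 3 and 4 and in (11) total less than $e^{-\Gamma m}$. Together with (12), this proves (8). ∎

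### D. Proof of Theorem 2

For every sufficiently large $\Lambda$, we give a policy with at most $L+C\ln\Lambda$ pilots and error probability at most $C/\Lambda$. Taking $\ln\Lambda=c(n-L)$ proves the theorem, which is trivial when $n-L$ is bounded above.

**Step 1: Reduction to $K=M$.** Pad $h$ with zeros to length $K$ and multiply it by $\sqrt{K/M}$. Any beam of length $K$, truncated to $M$ entries and rescaled, is an admissible beam with the same output. The values $\gamma_k$ are unchanged, (4) holds with $\kappa/4$, and $L$ changes by $O(1)$.

So let $K=M$, and write $h=\sum_kx_ka(k/M)$. Then $\gamma_k=M|x_k|^2$. With $G=\max_k|x_k|$, condition (4) gives $\|x\|^2+1\le CG^2$.

**Step 2: Relabeling the antennas.** Draw an odd $\omega$ modulo $M$ uniformly, once for the whole run. For a shift $\tau$, apply entry $j$ of the beam to antenna $\omega j+\tau\bmod M$. Then

$$y=\sum_kx_k\,e(k\tau/M)\,B(\theta_k)+\zeta,\qquad\theta_k=\omega k/M. \tag{14}$$

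When $\tau$ is uniform, the terms of this sum are orthogonal.

For $k\ne l$, the difference $\theta_k-\theta_l$ is uniform over the odd multiples of $1/M'$, for some power of two $M'\ge2$. Hence $\Pr(\langle\theta_k-\theta_l\rangle\le u)\le4u$. Put $\psi_N(u)=\min\{1,(N\langle u\rangle)^{-2}\}$. Then

$$A_N^2\le N\psi_N,\qquad\mathbb E\,\psi_N(\theta_k-\theta_l)\le\int_0^1\frac{4\,dv}{N\sqrt v}=\frac8N. \tag{15}$$

**Step 3: Random beams.** Let $N$ divide $M$. In Appendix A, replace $e(-q\phi)$ by independent uniform phases $d_q$. The pattern becomes $\tilde F(\theta)D(\theta)$, where $|\tilde F|=F_N$ and $D(\theta)=N^{-1/2}\sum_{q<N}d_qe(q\theta)$. Thus

$$y=\frac1{\sqrt N}\sum_{q<N}d_qv_q+\zeta,\qquad v_q=\sum_kx_ke(k\tau/M)\tilde F(\theta_k)e(q\theta_k).$$

Put $\hat v(\phi)=N^{-1}\sum_qv_qe(-q\phi)$ and $S(\phi)=R^2(|D(\phi)|^2-1)$. Given $\omega$ and $\tau$,

$$\mathbb ES(\phi)=|\hat v(\phi)|^2-\|v\|^2/N^2,\qquad\mathbb ES(\phi)^2\le C(1+\|v\|^2/N)^2. \tag{16}$$

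The identity follows by expanding the product. The inequality follows from the Cauchy–Schwarz and Khintchine inequalities.

A *group* consists of a fresh uniform $\tau$ and a large constant number of such pilots. Let $\hat S(\phi)$ be the median, over $C\ln\Lambda$ groups, of the group averages of $S(\phi)$. Put $\eta=\varepsilon/8$.

If $\Lambda>M^{1/500}$, take $N=M$. Then $\mathbb ES(\theta_k)=|x_k|^2-\|x\|^2/M$, and the second moment is at most $CG^4$. By the inequalities of Chebyshev and Hoeffding, all $M$ values $\hat S(\theta_k)$ are within $\eta G^2$ of these means, except with probability $1/\Lambda$. The maximizing $k$ is then a correct output. From now on, assume $\Lambda\le M^{1/500}$.

**Step 4: Acquisition.** Let $N$ be the power of two in $[\Lambda^{22},2\Lambda^{22})$. By (15) and Markov's inequality, except with probability $8/\sqrt N$,

$$\sum_{k\ne l}|x_k|^2|x_l|^2\psi_N(\theta_k-\theta_l)\le\|x\|^4/\sqrt N.$$

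Fix such an $\omega$. The contribution of $k$ to $\hat v(\phi)$ has squared modulus

$$p_k(\phi)=|x_k|^2F_N(\theta_k)^2A_N(\theta_k-\phi)^2/N.$$

Let $p^*(\phi)=\max_kp_k(\phi)$. Since $\psi_N(\theta_k-\phi)\psi_N(\theta_l-\phi)\le4\psi_N(\theta_k-\theta_l)$, for every $\phi$ we have

$$\Big(\sum_kp_k-p^*\Big)^2\le\sum_{k\ne l}p_kp_l\le CG^4/\sqrt N.$$

Hence, over $\tau$, the sum of all contributions except the largest has mean square at most $CG^2N^{-1/4}$. Also $\mathbb E_\tau\|v\|^2/N\le CG^2$. By (16) and the inequalities of Markov and Chebyshev, each group average is within $\eta G^2$ of $p^*(\phi)$ with probability at least $0.9$.

By Hoeffding's inequality, $|\hat S(\phi)-p^*(\phi)|\le\eta G^2$ at all multiples $\phi$ of $N^{-2}$, except with probability $1/\Lambda$. Let $\hat\theta$ maximize $\hat S$ over this grid.

The grid point nearest to the direction $\theta_k$ of a best beam has $p^*\ge(1-\eta)G^2$. So some index $k$ has $p_k(\hat\theta)\ge(1-3\eta)G^2$. Since $F_N^2\le1+\eta$, both $|x_k|^2/G^2$ and $A_N(\theta_k-\hat\theta)^2/N$ are at least $1-\varepsilon/2$. Thus $k$ would be a correct output. By Lemma 1(a), $\langle\hat\theta-\theta_k\rangle\le1/N\le\Lambda^{-22}$.

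**Step 5: Zoom.** Run Zoom from $\hat\theta$, with a fresh uniform $\tau$ for each probe. We apply Lemma 3 with direction $\theta_k$ and gain $|x_k|$.

Suppose all probes before one of size $N'$ are accurate. Lemmas 2 and 3(b) give $|B(\theta_l)|^2\le C(N'\psi_{N'}(\theta_l-\theta_k)+1)$. So the noise and the terms $l\ne k$ in (14) have conditional mean square at most

$$W_k=1+C\sum_{l\ne k}|x_l|^2\big(N'\psi_{N'}(\theta_l-\theta_k)+1\big).$$

The index $k$ is random, but it lies in the fixed set $\{l:|x_l|^2\ge G^2/2\}$, which has at most $C$ elements. The size $N'$ is deterministic, so (15) gives $\mathbb EW_l\le CG^2$ for each fixed $l$. Therefore a probe with tolerance $Z$ is the first inaccurate one with probability at most $C/Z^2$.

These probabilities sum to at most $C/\Lambda^2$. If all probes are accurate, the final error is at most $M^{-81/80}<1/(2M)$. Rounding recovers $\theta_k$, and hence $k$. ∎

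### E. Proof of Theorem 3

We show that the disturbances can hide the LOS path for $n_0$ pilots at a cost of $\Gamma$ per pilot. The remaining $d=n-n_0$ pilots can then produce a gain of at most $\exp(O(\lambda^d\ln H))$, for a parameter $H\ge\max\{n_0,C\}$ chosen below.

Draw $\theta$ uniformly. Independently, draw $g$ uniformly from the annulus $\rho\le|g|^2\le\rho(1+1/H)$. Let $\mathbb P$ be the resulting law. It suffices to bound the miss probability under $\mathbb P$, so we may take the policy to be deterministic.

Let $\mathcal S=\{|c_{\hat k}^Ha(\theta)|\ge M^{1/3}\}$. By Lemma 1(b), the event $\mathcal S^c\cap\mathcal W$ implies a miss when $M$ is large.

**Step 1: A change of measure.** Let $Y=(y_1,\dots,y_{n_0})$, $U=[b_1,\dots,b_{n_0}]$ and $\Sigma=I+\nu U^HU$. Given $(g,\theta)$, the density $p_{g,\theta}$ of $Y$ is (10) evaluated at $\xi=Y-gU^Ha(\theta)$, with $U$ determined by $Y$. Let $p_0$ be this density for $g=0$, and define

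$$\frac{d\mathbb Q}{d\mathbb P}=\frac{p_0(Y)}{p_{g,\theta}(Y)}.$$

Under $\mathbb Q$, the pair $(g,\theta)$ keeps its prior and is independent of $Y$. We have $\mathbb Eg=0$ and $\mathbb E\,a(\theta)a(\theta)^H=I$. Hence

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbb E|g|^2\;\mathbb E_{\mathbb Q}\operatorname{tr}(U\Sigma^{-1}U^H)\le(1+1/H)\,\Gamma n_0. \tag{17}$$

The inequality holds because the $n_0$ eigenvalues of $U^HU$ have mean at most one, and $x/(1+\nu x)$ is increasing and concave.

**Step 2: The remaining pilots under $\mathbb Q$.** Let $\Pi=\nu U\Sigma^{-1}U^H$, so that $0\preceq\Pi\preceq I$. Given $(Y,g,\theta)$, under either measure, $w$ is Gaussian with mean $\nu U\Sigma^{-1}Y-g\Pi a(\theta)$. Its covariance depends only on $U$.

Put $w'=w+g\Pi a(\theta)$. Under $\mathbb Q$, the pair $(Y,w')$ is independent of $(g,\theta)$. It has the law that $(Y,w)$ has when $g=0$. Also $h=g(I-\Pi)a(\theta)+w'$.

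Number the remaining pilots $1,\dots,d$. Their readings are

$$R_t=|gV_t(\theta)+\xi_t|,\qquad V_t(\theta)=b_t^H(I-\Pi)a(\theta),\qquad\xi_t=b_t^Hw'+\zeta_t.$$

Put $V_{d+1}(\theta)=c_{\hat k}^Ha(\theta)$. Given $Y$, each function $V_t$ is determined by $R_1,\dots,R_{t-1}$. By Parseval's identity,

$$\int_0^1|V_t(\theta)|^2\,d\theta\le1. \tag{18}$$

Under $\mathbb Q$, Lemma 4 applies to the sequence $(Y,\xi_1,\xi_2,\dots)$, with $w'$ in place of $w$. Taking $u=t\ln H$ gives $\mathbb Q(|\xi_t|>H^t)\le H^{-t}$.

**Step 3: The growth of the gain.** Define $z_1,z_2,\dots$ by

$$2z_{t+1}=\sum_{i=1}^{t-1}z_i+4(t+1),\qquad t\ge0. \tag{19}$$

Then $z_1=2$, $z_2=4$ and $z_{t+1}+4=(z_t+4)+\frac12(z_{t-1}+4)$. So $t\le z_t\le5\lambda^t$.

Let $\mathcal E_t$ be the event that $|V_i(\theta)|\le H^{z_i}$ and $|\xi_i|\le H^i$ for all $i\le t$. On this event, $R_i\le H^{z_i+1}$. We claim that

$$\mathbb E_{\mathbb Q}\big[|V_{t+1}(\theta)|^2\mathbf 1_{\mathcal E_t}\big]\le H^{3t+z_1+\dots+z_{t-1}}. \tag{20}$$

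The absence of $z_t$ on the right is the effect of the unknown gain.

For $t=0$, the claim follows from (18). For $t\ge1$, condition on $(Y,w')$. Let $q_i(r_i)$ be the density of $R_i$ given $(g,\theta,r_1,\dots,r_{i-1})$, restricted to the two conditions with index $i$. The conditional expectation equals

$$\int dr_1\cdots dr_t\int_0^1d\theta\;|V_{t+1}(\theta)|^2\;\mathbb E_g\prod_{i\le t}q_i(r_i). \tag{21}$$

*The first $t-1$ factors.* For $\alpha\ge0$, the density of $|\alpha+\zeta|$ is $2re^{-r^2-\alpha^2}I_0(2r\alpha)$. The Bessel function satisfies $I_0(x)\le e^x\min\{1,x^{-1/2}\}$. So the density is at most $2$ if $\alpha\ge r/2$, and at most $2re^{-r^2/4}\le2$ otherwise. Hence, for every $i$,

$$q_i(r)\le2\cdot\mathbf 1\{r\le H^{z_i+1}\}.$$

We use this bound for $i<t$. It involves neither $g$ nor $\theta$.

*The last factor.* It remains to bound $\mathbb E_gq_t(r)$, with $g$ drawn from its prior. For $r\le2H^t$, it is at most $2$. For $r>2H^t$, it vanishes unless $r\le H^{z_t+1}$ and $\sqrt{2\rho}\,|V_t(\theta)|\ge r/2$. In that case, $gV_t(\theta)+\xi_t$ has planar density at most

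$$\frac H{\pi\rho|V_t(\theta)|^2}\le\frac{8H}{\pi r^2},$$

so $\mathbb E_gq_t(r)\le16H/r$. The resulting bound does not depend on $\theta$. Its integral over $r$ is at most $4H^t+16Hz_t\ln H\le H^{t+2}$.

Insert these bounds in (21). Integrate first over $\theta$, using (18), and then over $r_1,\dots,r_t$. The result is at most $H^{t+2}\prod_{i<t}2H^{z_i+1}$, which proves (20).

By (19), (20) and Markov's inequality, $\mathbb Q(\mathcal E_t,\ |V_{t+1}(\theta)|>H^{z_{t+1}})\le H^{-t-4}$. Summing these probabilities and those of the events $|\xi_t|>H^t$ gives

$$\mathbb Q\big(|V_{d+1}(\theta)|>H^{5\lambda^{d+1}}\big)\le2/H.$$

Since $15\lambda<21$, we conclude that

$$\mathbb Q(\mathcal S)\le2/H\quad\text{whenever}\quad d\le L-\log_\lambda(21\ln H). \tag{22}$$

**Step 4: Conclusion.** For (b), take $n_0=0$ and $\ln H=\lambda^{L-n}/21$. Then $\mathbb Q=\mathbb P$ and (22) applies. Since $H\le M^{1/21}$, (11) gives $\mathbb P(\mathcal W^c)\le1/H$. So a miss has probability at least $1-3/H$.

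For (a), take $H=2(n-L)$ and $d=\max\{0,\lfloor L-\log_\lambda(21\ln H)\rfloor\}$. Then $n_0\le n-L+C\ln\ln H\le H$. If $d\ge1$, (22) gives $\mathbb Q(\mathcal S)\le2/H$. If $d=0$, (18) gives $\mathbb Q(\mathcal S)\le M^{-2/3}\le2/H$.

The data-processing inequality and (17) yield

$$\Big(1-\frac2H\Big)\ln\frac1{\mathbb P(\mathcal S^c)}\le\Big(1+\frac1H\Big)\Gamma n_0+\ln2.$$

Since $n_0\le H$, we obtain $\mathbb P(\mathcal S^c)\ge e^{-\Gamma n_0-C}$. Since $n_0\le\sqrt M$, the probability in (11) is at most half of this. This proves (a). ∎

### F. Proof of Corollary 2

Fix $\eta\in(0,1)$, and run SAZ with $n=\lceil L+(1+\eta)\Gamma^{-1}\ln T\rceil$. By Theorem 1, it fails with probability at most $1/T$. On success, concavity shows that the ratio in (5) is at least $1-M^{-1/100}$. So the overhead is at most $n+2$.

Conversely, the overhead is always at least $n$, so consider $n\le L+(1-\eta)\Gamma^{-1}\ln T$. A miss makes the ratio in (5) at most $4/5$. Hence the overhead is at least $n+T\Pr(\text{miss})/10$.

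If $n\ge L+C$, Theorem 3(a) makes this at least $L+T^{\eta/2}/10$ on some channel. If $n<L+C$, add unused pilots until Theorem 3(a) applies. The miss probability is then at least a positive constant on some channel, so the overhead is at least $cT$. Both bounds eventually exceed $L+\Gamma^{-1}\ln T$. Letting $\eta\to0$ completes the proof. ∎
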